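\documentclass{amsart}
\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\one}{{{\bf 1}}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Weights of small support]{On Khintchine inequalities for weights of small support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a $\Lambda(r)$ set of characters ($r>2$) of a compact metrizable abelian group, all weighted moments that are finite on its closed span are comparable, however small the support of the weight. For general real orthonormal systems with a $\Lambda(r)$ estimate this fails, and we find the exact threshold for the measure of the support.
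\end{abstract}

\maketitle

Let $G$ be a compact metrizable abelian group with Haar probability measure $\P$ and character group $\Gamma$, and put $\|f\|_p=(\E|f|^p)^{1/p}$ for $p>0$. A \emph{polynomial} is a finite linear combination of characters. The closed span of $\Lambda\subset\Gamma$ in $L^2$ is denoted by $L^2_\Lambda$. For $2<r<\infty$, one calls $\Lambda$ a \emph{$\Lambda(r)$ set with constant $K$} if all $f\in L^2_\Lambda$ satisfy the Khintchine inequality
\begin{equation}\label{eq:Lr}
\|f\|_r\le K\|f\|_2 .
\end{equation}

Fix finite subgroups $T_1\subset T_2\subset\dots$ whose union is the torsion subgroup of $\Gamma$, and let $G_n\subset G$ be the annihilator of $T_n$. The finitely many cosets of $G_n$ are the \emph{cells} of level $n$. For measurable $E\subset G$, let $E_n$ be the union of the cells of level $n$ that meet $E$ in positive measure. The sets $E_n$ are open and closed, they decrease, and they contain $E$ up to a null set.

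The main example is $G=(\mathbb Z/2)^{\mathbb N}$ with the Rademacher functions $\e_k(x)=(-1)^{x_k}$ and with $T_n$ generated by $\e_1,\dots,\e_n$. Here the cells correspond to dyadic intervals. The products of at most $d$ Rademacher functions form a $\Lambda(r)$ set for every $r$ (see \cite{Bon}).

We show that every weight acts like the indicator of finitely many cells.

\begin{theorem}\label{thm:main}
Let $2<r<\infty$ and let $\Lambda$ be a $\Lambda(r)$ set with constant $K$. Let $w$ be measurable and $E=\{w\ne0\}$. There is an $n=n(E,r,K)$ with the following property. If $0<p<\infty$ and $wf\in L^p$ for all $f\in L^2_\Lambda$, then there are $C_1,C_2>0$ such that
\begin{equation}\label{eq:main}
C_1^{-1}\|\one_{E_n}f\|_2\le\|wf\|_p\le C_2\|\one_{E_n}f\|_2
\end{equation}
for all $f\in L^2_\Lambda$. In particular, the weighted moments of all such orders $p$ are comparable. One can replace $\|\one_{E_n}f\|_2$ by $\|f\|_2$ if and only if no nonzero polynomial in $L^2_\Lambda$ vanishes a.e.\ on $E$.
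\end{theorem}

The finiteness assumption is clearly necessary. It holds if $w\in L^q$ and $\frac1p\ge\frac1q+\frac1r$.

For Rademacher sums, Veraar \cite{Ver} proved that $\|wf\|_p$ is equivalent to $\|f\|_2$ if $w\in L^q$, $q>p$, and $\P(E)>2/3$, and he deduced the comparability of moments. Astashkin and Curbera \cite{AC} treated more general norms and weights, and Astashkin \cite{Ast} treated sets that meet every interval in positive measure. For Rademacher chaos of order $d$, uniqueness on sets of measure greater than $1-2^{-d}$ is proved in \cite{AS}, and a lower $L^2$-estimate on sets of measure greater than $1-2^{-4d}$ in \cite{KK}.

The closest earlier results are those of Mikheev \cite{Mik} for the circle and Hare \cite{Hare} for compact abelian groups. They bound $\|f\|_2$ by a multiple of $\|\one_Ef\|_2$ on $L^2_\Lambda$, for every $E$ of positive measure. This is possible only if no quotient of two distinct elements of $\Lambda$ has finite order, which excludes Walsh functions. For Rademacher sums it suffices to discard finitely many terms, as in Zygmund's classical argument \cite[Chapter V]{Zyg}, and this case of Theorem \ref{thm:main} follows easily. For chaos of order two it does not suffice, since all the functions $(\e_1+\e_2)\e_k$ vanish on $\{\e_1\ne\e_2\}$. The new point in Theorem \ref{thm:main} is that it covers all pairs $(\Lambda,E)$, including those for which restriction to $E$ has an infinite-dimensional kernel.

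The next result shows that the group structure cannot be omitted, and determines how much support is needed without it. Let $B_r$ be the $L^r$-norm of a standard real Gaussian variable.

\begin{theorem}\label{thm:sharp}
Let $2<r<\infty$, $K\ge B_r$ and $s_0=1-(B_r/K)^{2r/(r-2)}$. Consider real orthonormal sequences, on arbitrary probability spaces, whose real closed span $V$ satisfies \eqref{eq:Lr}.
\begin{enumerate}
\item If $E=\{w\neq0\}$ has probability $s>s_0$, then $\|wf\|_p$ is equivalent to $\|\one_Ef\|_2$ on $V$ for every $0<p<\infty$ with $wV\subset L^p$.
\item If $K>B_r$, there are a uniformly bounded sequence of this kind and an event $E$ with $\P(E)=s_0$ such that no nonzero $f\in V$ vanishes a.e.\ on $E$, but no two of the moments $\|\one_Ef\|_p$, $0<p\le r$, are comparable on $V$.
\end{enumerate}
\end{theorem}

For Rademacher chaos we can also allow vector coefficients.

\begin{theorem}\label{thm:vector}
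Let $G=(\mathbb Z/2)^{\mathbb N}$, $d\ge1$, $0<p<q\le\infty$, $w\in L^q$ and $E=\{w\ne0\}$. There are $n=n(E,d)$ and constants $C_1,C_2$, depending only on $p,w,d$, such that \eqref{eq:main} holds for every finite sum $f=\sum_{|A|\le d}a_A\prod_{k\in A}\e_k$ with coefficients $a_A$ in any normed space.
\end{theorem}

We first split off the functions that vanish on $E_n$. Put
\[
Z_n(\Lambda)=\{f\in L^2_\Lambda:\one_{E_n}f=0\},\qquad R_n(\Lambda)=L^2_\Lambda\ominus Z_n(\Lambda),
\]
and let $P_A$ be the orthogonal projection onto $L^2_A$. Since $\one_{E_n}$ lies in the span of $T_n$, multiplication by it commutes with $P_\Delta$ for every coset $\Delta$ of $T_n$. Also, translation by an element of $G_n$ acts on $L^2_\Delta$ as a scalar. This gives the following properties.
\begin{enumerate}
\item[(a)] A function $f\in L^2$ belongs to $R_n(\Lambda)$ if and only if $P_\Delta f\in R_n(\Lambda\cap\Delta)$ for all cosets $\Delta$ of $T_n$. The same holds for $Z_n$.
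\item[(b)] $R_n(\Lambda)$ is invariant under translation by $G_n$, and $\gamma R_n(\Lambda)=R_n(\gamma\Lambda)$ for $\gamma\in\Gamma$.
\item[(c)] $R_m(\Lambda)\subset R_n(\Lambda)$ for $m\ge n$, because $E_m\subset E_n$.
\end{enumerate}

By H\"older's inequality, \eqref{eq:Lr} implies
\begin{equation}\label{eq:ui}
\E(u|f|^2)\le\rho(\E u)\|f\|_2^2\qquad\text{for all measurable }0\le u\le1,
\end{equation}
where $\rho(t)=K^2t^{1-2/r}$. We only use that $\rho$ is nondecreasing and $\rho(0+)=0$. Let $\LL$ be the family of all $\Lambda\subset\Gamma$ for which \eqref{eq:ui} holds on $L^2_\Lambda$.

\begin{proposition}\label{prop:gap}
For every measurable $E\subset G$ there are $n\ge1$ and $c>0$ such that
\begin{equation}\label{eq:gap}
\|\one_Ef\|_2^2\ge c\|f\|_2^2
\end{equation}
for all $\Lambda\in\LL$ and all $f\in R_n(\Lambda)$.
\end{proposition}

The proof requires two lemmas. A \emph{$d$-cube} is a set of $2^d$ distinct characters of the form $\gamma_0\prod_{i\in S}\gamma_i$, $S\subset\{1,\dots,d\}$. Let $\LL_d$ consist of the sets in $\LL$ that contain no $d$-cube. Membership in $\LL_d$ can be tested on finite subsets. Hence $\LL_d$ is closed under taking subsets, translates and pointwise limits of indicators. The first lemma is known (see \cite{Mik, Hare2}), and we include a short proof.

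\begin{lemma}\label{lem:cube}
One has $\LL=\LL_d$ for some $d$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $\rho(\eta)\le1/2$. Let $\Lambda\in\LL$ and let $f\in L^2_\Lambda$ have norm one. Since $\P(|f|^2>1/\eta)\le\eta$, \eqref{eq:ui} gives
\[
\tfrac12\le\E(\one_{\{|f|^2\le1/\eta\}}|f|^2)\le\eta^{-1/2}\|f\|_1.
\]
If $\Lambda$ contains a $d$-cube, apply this to the unit vectors $2^{-d/2}\gamma_0\prod_{i=1}^d(1+z_i\gamma_i)$ and average over $z\in\T^d$. We obtain $\sqrt\eta/2\le(4/(\pi\sqrt2))^d$, which bounds $d$.
\end{proof}

\begin{lemma}\label{lem:sparse}
For every measurable $E$ and every $L$ there is an $m$ such that each polynomial with at most $L$ terms that vanishes a.e.\ on $E$ vanishes on $E_m$.
\end{lemma}

\begin{proof}
First consider polynomials $g\in L^2_A$, where $A$ is a fixed finite set. The group generated by $A$ is the direct product of a finite group $T$ and a free abelian group with basis $\chi_1,\dots,\chi_l$. Choose $m=m(A)$ with $T\subset T_m$. On a cell $I$ of level $m$, the function $g$ is a Laurent polynomial in $\chi_1,\dots,\chi_l$. Nontrivial monomials in these characters have infinite order, so they are orthogonal to $\one_I$. Thus $(\chi_1,\dots,\chi_l)$, conditioned on $I$, is uniformly distributed on $\T^l$. A nonzero Laurent polynomial is nonzero a.e.\ on $\T^l$. Therefore, if $g=0$ a.e.\ on $E$, then $g=0$ on $E_{m(A)}$.

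Now suppose that the lemma fails. For each $j$ take $f_j$ with at most $L$ terms which vanishes a.e.\ on $E$ but not identically on $E_j$, and enumerate its characters. Along a subsequence the number of terms is constant, and each quotient of two of these characters is either constant in $j$ or eventually leaves every finite set. Grouping characters with constant quotients, we can write
\[
f_j=\sum_{b=1}^{t}\gamma_{b,j}\,g_{b,j},\qquad g_{b,j}\in L^2_A,
\]
where $A$ is a fixed finite set and $\gamma_{b,j}\overline{\gamma_{b',j}}$ eventually leaves every finite set if $b\ne b'$.

Let $Y=\{g\in L^2_A:\one_Eg=0\}$ and let $v_{b,j}$ be the projection of $g_{b,j}$ onto $L^2_A\ominus Y$. On this finite-dimensional space, $\|\one_Ev\|_2^2\ge\alpha\|v\|_2^2$ for some $\alpha>0$. The Fourier coefficients of $\one_E$ tend to zero at infinity, so expanding the square gives
\[
0=\|\one_Ef_j\|_2^2=\Big\|\one_E\sum_b\gamma_{b,j}v_{b,j}\Big\|_2^2\ge(\alpha-o(1))\sum_b\|v_{b,j}\|_2^2 .
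\]
For large $j$ all the $g_{b,j}$ therefore lie in $Y$. Then $f_j$ vanishes on $E_{m(A)}\supset E_j$, a contradiction.
\end{proof}

Induction on the dimension of cubes is the method of \cite{Mik, Hare}. The use of small translates in Step 2 below goes back to Amrein and Berthier \cite{AB}, and appears for lacunary series in Nazarov's work \cite{Naz}. Steps 1 and 3 are modelled on the method of limit operators (see \cite{LS}).

\begin{proof}[Proof of Proposition \ref{prop:gap}]
By Lemma \ref{lem:cube} it is enough to prove the assertion with $\LL_d$ in place of $\LL$, for every $d$. It is trivial for $\LL_0=\{\emptyset\}$. Assume that it holds for $\LL_d$ with constants $n$ and $c$.

\emph{Step 1. There is an $M$ such that for each $\Lambda\in\LL_{d+1}$ there is a union $A$ of cosets of $T_n$ with $|A|\le M$ and}
\begin{equation}\label{eq:codim}
\|\one_Ef\|_2^2\ge\frac c2\|f\|_2^2\qquad\text{if }f\in R_n(\Lambda)\text{ and }P_Af=0.
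\end{equation}

For a finite nonempty $W\subset\Gamma$ put $D=\sum_{\omega\in W}\omega$ and $\Phi=|D|^2/|W|$. Then $\Phi$ is a probability density and $\widehat\Phi(\gamma)=|W\cap\gamma W|/|W|$. Let $W$ run through the preimages of a F\o lner sequence of the countable abelian group $\Gamma/T_n$. Then $\widehat\Phi\to1$ pointwise, so $\Phi*\one_E\to\one_E$ in $L^2$. We can thus fix a finite union $W$ of cosets of $T_n$ with
\begin{equation}\label{eq:fejer}
\rho(\|\one_E-\Phi*\one_E\|_1)\le c/2 .
\end{equation}

Given $\Lambda\in\LL_{d+1}$, call $\gamma\in\Gamma$ \emph{bad} if $\gamma Q\subset\Lambda$ for some $d$-cube $Q\subset W$. Two translates $\gamma Q,\gamma'Q\subset\Lambda$ must intersect, since otherwise their union is a $(d+1)$-cube. Hence $\gamma'\in\gamma QQ^{-1}$, and each $Q$ accounts for at most $4^d$ bad characters. Let $A$ be the union of the sets $\gamma W$ with $\gamma$ bad. Then $|A|\le M:=4^d2^{|W|}|W|$.

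Let $f$ be as in \eqref{eq:codim} and put $f_\gamma=P_{\gamma W}f$. If $\gamma$ is bad, then $f_\gamma=0$. Otherwise $\Lambda\cap\gamma W\in\LL_d$, and $f_\gamma\in R_n(\Lambda\cap\gamma W)$ by (a). In both cases $\|\one_Ef_\gamma\|_2^2\ge c\|f_\gamma\|_2^2$. For fixed $x$, the numbers $f_\gamma(x)$ are the Fourier coefficients of $y\mapsto f(x+y)\overline{D(y)}$. Parseval's identity therefore yields
\[
\E\big((\Phi*\one_E)|f|^2\big)=\frac1{|W|}\sum_\gamma\|\one_Ef_\gamma\|_2^2\ge\frac c{|W|}\sum_\gamma\|f_\gamma\|_2^2=c\|f\|_2^2 .
\]
Now \eqref{eq:codim} follows from \eqref{eq:fejer} and \eqref{eq:ui} with $u=|\one_E-\Phi*\one_E|$.

\emph{Step 2. There is an $L$ such that, for all $\Lambda\in\LL_{d+1}$, every $f\in R_n(\Lambda)$ with $\one_Ef=0$ is a polynomial with at most $L$ terms.}

Choose $\eta>0$ with $\rho(\eta)<c/2$. By continuity of translation in $L^1$, there is a neighbourhood $U\subset G_n$ of zero such that $\P(E\setminus(E-h))\le\eta/(M+1)$ for $h\in U$.

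Let $h_0,\dots,h_M\in U$. Since $|A|\le M$, some nontrivial linear combination $g$ of the functions $f(\cdot+h_i)$ satisfies $P_Ag=0$. By (b), $g\in R_n(\Lambda)$. Moreover, $g$ vanishes a.e.\ on $\bigcap_i(E-h_i)$, and so on all of $E$ except a set of measure at most $\eta$. By \eqref{eq:codim} and \eqref{eq:ui},
\[
\frac c2\|g\|_2^2\le\|\one_Eg\|_2^2\le\rho(\eta)\|g\|_2^2,
\]
so $g=0$. Thus the translates of $f$ by elements of $U$ span a space of dimension at most $M$.

If $J$ translates of $U$ cover $G$, then all translates of $f$ span a space of dimension at most $L:=JM$. This space is closed, so it contains
\[
\widehat f(\gamma)\gamma=\int_G f(\cdot+h)\overline{\gamma(h)}\,d\P(h)
\]
for every $\gamma$. Hence at most $L$ coefficients of $f$ are nonzero.

\emph{Step 3. The assertion holds for $\LL_{d+1}$.}

Apply Lemma \ref{lem:sparse} to $L$, and increase $m$ if necessary so that $m\ge n$. Suppose that $\Lambda\in\LL_{d+1}$, $f\in R_m(\Lambda)$ and $\one_Ef=0$. By (c), Step 2 and the lemma, $f\in Z_m(\Lambda)$, and so $f=0$.

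If \eqref{eq:gap} held for $\LL_{d+1}$ and this $m$ with no positive constant, there would be $\Lambda_j\in\LL_{d+1}$ and unit vectors $f_j\in R_m(\Lambda_j)$ with $\|\one_Ef_j\|_2\to0$. Let $A_j$ be the sets from Step 1. By (a) and (c) we can apply \eqref{eq:codim} to $f_j-P_{A_j}f_j$, which gives
\[
\sqrt{c/2}\,\big(1-\|P_{A_j}f_j\|_2\big)\le\|\one_Ef_j\|_2+\|P_{A_j}f_j\|_2 .
\]
Since $|A_j|\le M$, there is a $\beta>0$ such that for large $j$ some Fourier coefficient of $f_j$ has modulus at least $\beta$. By (b) we may multiply $f_j$ and $\Lambda_j$ by a character and assume $|\E f_j|\ge\beta$.

Pass to a subsequence for which $f_j\to f$ weakly and $\one_{\Lambda_j}\to\one_\Lambda$ pointwise on $\Gamma$. Then $\Lambda\in\LL_{d+1}$, $f\ne0$ and $\one_Ef=0$. Each coset $\Delta$ of $T_m$ is finite, so $\Lambda_j\cap\Delta=\Lambda\cap\Delta$ for large $j$. Hence $P_\Delta f\in R_m(\Lambda\cap\Delta)$, and $f\in R_m(\Lambda)$ by (a). We have just seen that this forces $f=0$, a contradiction.
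\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $n$ and $c$ from Proposition \ref{prop:gap}. Write $f=f_0+g$ with $f_0\in Z_n(\Lambda)$ and $g\in R_n(\Lambda)$. Then $wf=wg$ a.e., and
\[
\sqrt c\,\|g\|_2\le\|\one_{E_n}f\|_2\le\|g\|_2 .
\]
It remains to compare $\|wg\|_p$ with $\|g\|_2$. The upper estimate follows from the closed graph theorem, applied to multiplication by $w$ from $L^2_\Lambda$ to the complete metric linear space $L^p$.

For the lower estimate let $\|g\|_2=1$. Choose $\eta>0$ with $\rho(2\eta)<c/2$, and then $\delta>0$ with $\P(0<|w|<\delta)\le\eta$. The set $F=E\cap\{|g|^2>c/2\}$ satisfies $\E(\one_F|g|^2)\ge c/2$ by \eqref{eq:gap}, so $\P(F)>2\eta$ by \eqref{eq:ui}. Hence $|wg|\ge\delta\sqrt{c/2}$ with probability at least $\eta$, and
\[
\|wg\|_p\ge\delta\sqrt{c/2}\,\eta^{1/p}.
\]

Finally, by (a) each $P_\Delta f_0$ is a polynomial in $L^2_\Lambda$ that vanishes a.e.\ on $E$. If all such polynomials are zero, then $f=g$, and $\|wf\|_p$ is equivalent to $\|f\|_2$. The converse is obvious.
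\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(1) The assumption $s>s_0$ means that
\[
\theta:=(1-s)^{1-2/r}(K/B_r)^2<1.
\]
Fix $0<\delta<1-\theta$. Let $f_1,\dots,f_N\in V$ be orthonormal with $\|\one_Ef_i\|_2^2\le\delta$, and put $S=(\sum_if_i^2)^{1/2}$. Apply \eqref{eq:Lr} to $\sum_ig_if_i$, where the coefficients $g_i$ are independent standard Gaussians, and average the $r$-th powers. By the law of large numbers in $L^{r/2}$,
\[
B_r^2\|S\|_r^2\le K^2\Big\|\sum_{i=1}^Ng_i^2\Big\|_{r/2}=K^2(1+o(1))N\qquad(N\to\infty).
\]
H\"older's inequality now gives
\[
(1-\delta)N\le\E(\one_{E^c}S^2)\le(1-s)^{1-2/r}\|S\|_r^2\le\theta(1+o(1))N,
\]
so $N$ is bounded.

Let $H$ be the positive operator on $V$ with $\langle Hf,f\rangle=\|\one_Ef\|_2^2$. We have shown that its spectral subspace for $[0,\delta]$ is finite-dimensional. Hence \eqref{eq:gap} holds on $V\ominus\ker H$ for some $c>0$. The proof of \eqref{eq:main} now applies with $\ker H$ in place of $Z_n(\Lambda)$ and $E$ in place of $E_n$.

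(2) Let $a=1-s_0\in(0,1)$, and let $t$ be uniformly distributed on $[0,1]$ and independent of $(\e_k)_{k\ge1}$. Put
\[
E=\{t>a\},\qquad F_k=\{2^{-k}s_0\le t\le a+2^{-k}s_0\},\qquad\varphi_k=a^{-1/2}\one_{F_k}\e_k .
\]
Then $\P(E)=s_0$, and $(\varphi_k)$ is orthonormal and uniformly bounded. Haagerup's theorem \cite{Haag} states that $\|\sum x_k\e_k\|_r\le B_r(\sum x_k^2)^{1/2}$ for real $x_k$ and $r\ge2$. Using it conditionally on $t$, and then Minkowski's inequality, we get
\[
\Big\|\sum_kx_k\varphi_k\Big\|_r^2\le\frac{B_r^2}a\Big\|\sum_kx_k^2\one_{F_k}\Big\|_{r/2}\le B_r^2a^{2/r-1}\sum_kx_k^2=K^2\sum_kx_k^2 .
\]
The numbers $\mu_k=\P(E\cap F_k)=\min\{a,2^{-k}s_0\}$ are positive and tend to zero. Both claims follow from
\[
\Big\|\one_E\sum_kx_k\varphi_k\Big\|_2^2=\frac1a\sum_k\mu_kx_k^2,\qquad\|\one_E\varphi_k\|_p=a^{-1/2}\mu_k^{1/p}.\qedhere
\]
\end{proof}

Orthogonality is not available for vector coefficients. We replace it by finite differences, which were used for chaos in \cite{AS}. We also need the Bonami--Borell inequality (see \cite[Section 3.2]{dlPG}): for $2<r<\infty$, the sums in Theorem \ref{thm:vector} satisfy \eqref{eq:Lr} with a constant depending only on $d$ and $r$.

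\begin{proof}[Proof of Theorem \ref{thm:vector}]
On a cell $I$, the function $f$ is a sum of the same form in the remaining signs, so the Bonami--Borell inequality holds conditionally on $I$. For each fixed $n$ and $r$, this bounds $\|\one_{E_n}f\|_r$ by a multiple of $\|\one_{E_n}f\|_2$. The upper estimate follows from H\"older's inequality with $r$ large.

By the case $r=4$ and the Paley--Zygmund inequality, there is a $\kappa=\kappa(d)>0$ such that
\[
\P\big(\|f\|^2\ge\tfrac14\E(\|f\|^2\mid I)\ \big|\ I\big)\ge2\kappa
\]
for all $f$ and $I$. Call $I$ \emph{full} if $\P(E\mid I)>1-\kappa$. In that case $\P(|w|\ge\delta\mid I)>1-\kappa$ for some $\delta>0$. Intersecting the two events gives
\begin{equation}\label{eq:cell}
\|\one_If\|_2\le C_I\|wf\|_p,
\end{equation}
with $C_I$ independent of $f$ and of the normed space.

Let $x\in\bigcap_mE_m$. Every cell $x+G_m$ meets $E$ in positive measure, so by martingale convergence it contains a full cell of higher level. We can therefore choose $1=m_0<m_1<\dots<m_{d+1}$ and full cells $I_i=x+h_i+G_{m_i}$, $1\le i\le d+1$, where $h_i\in G$ is supported on the coordinates in $(m_{i-1},m_i]$. A product of at most $d$ signs is invariant under translation by at least one of the $h_i$. Writing $h_S=\sum_{i\in S}h_i$, we obtain
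\[
\sum_{S\subset\{1,\dots,d+1\}}(-1)^{|S|}f(y+h_S)=0,\qquad y\in G.
\]
If $y\in I(x):=x+G_{m_{d+1}}$ and $S\ne\emptyset$, then $y+h_S\in I_{\min S}$. Hence
\[
\|\one_{I(x)}f\|_2\le\sum_{S\ne\emptyset}\|\one_{I_{\min S}}f\|_2,
\]
and $I(x)$ also satisfies an estimate of the form \eqref{eq:cell}.

The open sets $I(x)$ cover the intersection of the decreasing compact sets $E_m$. So finitely many of them cover some $E_n$, where $n$ depends only on $E$ and $d$. Adding their estimates gives the lower bound.
\end{proof}

\begin{remark} \
\begin{enumerate}
\item Theorem \ref{thm:main} identifies the best substitute for the number $2/3$ of \cite{Ver} for every nonempty $\Lambda(r)$ set, $r>2$. It is the supremum of $\P(f=0)$ over the nonzero polynomials $f\in L^2_\Lambda$. The weights $\one_{\{f=0\}}$ show that no smaller number works. For Rademacher sums this is the value $1/2$ known from the Stechkin--Ul'yanov uniqueness theorem (see \cite{KK}).

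\item Taking $w=\one_{\{f=0\}}$ in Theorem \ref{thm:main} shows that the zero set of every $f\in L^2_\Lambda$ is a finite union of cells, up to a null set. If $E$ meets every cell in positive measure, then $E_n=G$, which extends the result of \cite{Ast} to all $\Lambda(r)$ sets with $r>2$.

\item Neither $n$ nor the constants in the comparison of moments can be bounded in terms of the distribution of $w$, even for Rademacher sums. The set $E=\{\e_1\ne\e_N\}$, $N\ge2$, has measure $1/2$ and requires $n\ge N$. If instead $\P(E)=1/2$ and $\P(E\cap\{\e_1=\e_2\})=\delta>0$, then $f=\e_1+\e_2$ satisfies $\|\one_Ef\|_2=\delta^{-1/2}\|\one_Ef\|_1$.

\item Only \eqref{eq:ui} was used in the proof of Theorem \ref{thm:main}. So the theorem holds, with $n=n(E,\Lambda)$, whenever the functions $|f|^2$ with $f$ in the unit ball of $L^2_\Lambda$ are uniformly integrable. We do not know whether an estimate $\|f\|_2\le K\|f\|_1$ on $L^2_\Lambda$ is enough.
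\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AB} W.~O. Amrein and A.~M. Berthier, \emph{On support properties of $L^p$-functions and their Fourier transforms}, J. Funct. Anal. \textbf{24} (1977), 258--267.

\bibitem{Ast} S.~V. Astashkin, \emph{Khintchine inequality for sets of small measure}, Funktsional. Anal. i Prilozhen. \textbf{48} (2014), no.~4, 1--8.

\bibitem{AC} S.~V. Astashkin and G.~P. Curbera, \emph{A weighted Khintchine inequality}, Rev. Mat. Iberoam. \textbf{30} (2014), 237--246.

\bibitem{AS} S.~V. Astashkin and R.~S. Sukhanov, \emph{On certain properties of Rademacher chaos}, Math. Notes \textbf{91} (2012), 613--624.

\bibitem{Bon} A.~Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier (Grenoble) \textbf{20} (1970), no.~2, 335--402.

\bibitem{dlPG} V.~H. de~la Pe\~na and E.~Gin\'e, \emph{Decoupling}, Springer, New York, 1999.

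\bibitem{Haag} U.~Haagerup, \emph{The best constants in the Khintchine inequality}, Studia Math. \textbf{70} (1981), 231--283.

\bibitem{Hare} K.~E. Hare, \emph{Thin sets and strict-two-associatedness}, Ph.D. thesis, University of British Columbia, 1986.

\bibitem{Hare2} K.~E. Hare, \emph{Arithmetic properties of thin sets}, Pacific J. Math. \textbf{131} (1988), 143--155.

\bibitem{KK} G.~A. Karagulyan and V.~G. Karagulyan, \emph{On generalized lacunary series}, arXiv:2204.00927.

\bibitem{LS} M.~Lindner and M.~Seidel, \emph{An affirmative answer to a core issue on limit operators}, J. Funct. Anal. \textbf{267} (2014), 901--917.

\bibitem{Mik} I.~M. Mikheev, \emph{On lacunary series}, Math. USSR-Sb. \textbf{27} (1975), 481--502.

\bibitem{Naz} F.~L. Nazarov, \emph{Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type}, Algebra i Analiz \textbf{5} (1993), no.~4, 3--66.

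\bibitem{Ver} M.~Veraar, \emph{On Khintchine inequalities with a weight}, Proc. Amer. Math. Soc. \textbf{138} (2010), 4119--4121.

\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric series}, Vol.~I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
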